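# Optimal allocation of sample size in $2^K$ factorial designs when blocks arrive one at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a block-randomized $2^K$ factorial experiment, the A-optimal allocation of a block depends on that block alone. The D- and E-optimal allocations depend on the variances in all blocks, so they cannot be computed when early blocks must be randomized before later ones are recruited. We determine the worst-case factor by which this inflates each criterion, and give allocation rules that attain it. For Kiefer's $\Phi_q$ criterion the factor is at most $(q+1)^2/(4q)$, which is sharp as $K\to\infty$. For D-optimality it is exactly $2^K$, and balanced allocation is an optimal rule without any homoscedasticity condition. For E-optimality it is within $0.003$ of $1+\frac14K\log 2$ for every $K$, provided that an attainable precision target is known in advance. Without a target it is $\frac14K\log2+\Theta(\sqrt K)$. If each block is designed in isolation, it rises to $(1+2^{K/2})/2$ for even $K$.

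## 1. Introduction

Factorial experiments study several two-level interventions on the same units. Their analysis can rest on the randomization alone, with no model for the outcomes (Dasgupta et al., 2015; Lu, 2016). Ravichandran, Pashley, Libgober and Dasgupta (2023), henceforth RPLD, studied how many units each treatment combination should receive in this framework. For blocked designs they showed that Neyman allocation within each block is A-optimal. They obtained D- and E-optimal allocations under homoscedasticity conditions, and otherwise proposed greedy searches over all blocks jointly.

A joint search requires all blocks to be known at the outset, whereas cohorts, sites and waves are often recruited over time. The audit experiment of Libgober (2020), which RPLD use to illustrate their blocked allocations, is an example. Its two replicates of 96 lawyers were contacted at different times. Under the D- and E-criteria, the best allocation of the first replicate depends on the second row of Table 1.

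**Table 1.** Estimated variances in the audit experiment, as reported by RPLD

| | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| Replicate I | 0.15 | 0.15 | 0.15 | 0.20 | 0.27 | 0.15 | 0.27 | 0.27 |
| Replicate II | 0.27 | 0.24 | 0.20 | 0.20 | 0.20 | 0.27 | 0.27 | 0.15 |

This leads to our question. If each block must be allocated when it arrives, how much precision is necessarily lost, and which rule loses the least?

Work on adaptive Neyman allocation (Hahn et al., 2011; Blackwell et al., 2022; Dai et al., 2023) concerns a different obstacle, the learning of variances from outcomes. Zhao (2023) measures the resulting loss by a competitive ratio, and we adopt that measure. The loss studied here remains even when the variances of the current block are known exactly.

The closest mathematical work is on online load balancing. Its general methods give upper bounds of order $q$ for $\Phi_q$ with $q\ge1$, and of order $K$ for E-optimality (Awerbuch et al., 1995; Molinaro, 2017). They do not give the optimal constants for variances, lower bounds for this particular problem, or bounds for $q<1$. Exact minimax results are available for water-filling (Banerjee et al., 2026), and nearly tight orders for power means of additive utilities (Banerjee et al., 2022; Huang et al., 2025). Loads and utilities in those models are linear in the allocated share, while a variance is reciprocal in it.

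We borrow three devices from this literature: exponential weights (Aspnes et al., 1997), dual certificates built during the allocation (Devanur and Jain, 2012), and randomly relabelled triangular instances (Karp et al., 1990; Azar et al., 1995). To our knowledge, the design problem and the bounds below are new.

Section 2 sets up the problem, and Section 3 gives the optimal rules. Section 4 adds precision targets, and Section 5 treats blocks designed in isolation. Section 6 returns to the audit experiment, and Section 7 lists what remains open. All proofs are in Supplementary Material A.

## 2. Blocked $2^K$ factorial experiments with sequential arrivals

There are $J=2^K$ treatment combinations, which we call arms, and $H$ blocks. Block $h$ has $M_h$ units, and $N=\sum_hM_h$. Let $S^2_{h,j}>0$ be the finite-population variance of the potential outcomes in block $h$ under arm $j$. An *allocation* $p$ assigns a proportion $p_{h,j}>0$ of block $h$ to arm $j$, with $\sum_jp_{h,j}=1$. Put

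$$a_{h,j}=M_hS_{h,j}^2,\qquad c_{h,j}=\sqrt{a_{h,j}},\qquad V_j(p)=\sum_{h=1}^H\frac{a_{h,j}}{p_{h,j}}.$$

We call $a=(a_{h,j})$ the *table* of the experiment.

RPLD base their criteria on the identifiable part of the covariance matrix of the estimated factorial effects. Up to a constant, this is

$$\widetilde{\mathbf V}_{\rm blk}=N^{-2}\,\mathbf L^{\rm T}\operatorname{diag}(V_1,\dots,V_J)\,\mathbf L,$$

where the $\pm1$ model matrix satisfies $\mathbf L^{\rm T}\mathbf L=J\mathbf I$. Its eigenvalues are $JV_j/N^2$. Kiefer's (1974) criteria are therefore proportional to

$$\Phi_q(p)=\Big(\frac1J\sum_jV_j^q\Big)^{1/q}\ \ (0<q<\infty),\qquad \Phi_0(p)=\prod_jV_j^{1/J},\qquad \Phi_\infty(p)=\max_jV_j .$$

The cases $q=1,0,\infty$ are A-, D- and E-optimality. Write $\Phi_q^*(a)=\inf_p\Phi_q(p)$.

**Definition.** A *sequential rule* chooses row $h$ of $p$ as a function of rows $1,\dots,h$ of $a$. Its *ratio* is the supremum of $\Phi_q(p)/\Phi_q^*(a)$ over all $H$ and all tables. Let $\rho_q(J)$ be the infimum of the ratio over sequential rules.

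A sequential rule does not look at outcomes. It produces an ordinary randomized block design, so the usual estimators and variance formulas remain valid. Logarithms are natural, and throughout

$$\ell=\tfrac14\log J=\tfrac14K\log2 .$$

## 3. Optimal sequential allocation

### 3.1. Optimal ratios

**Theorem 1.** The optimal ratios are as follows.

(a) *$\Phi_q$-optimality.* For $0<q<\infty$,
$$\rho_q(J)\le\frac{(q+1)^2}{4q}\ \text{ for every }K,\qquad\text{and}\qquad\lim_{K\to\infty}\rho_q(J)=\frac{(q+1)^2}{4q}.$$

(b) *D-optimality.* For every $K\geq1$, $\rho_0(J)=J$. Balanced allocation within each block attains this ratio.

(c) *E-optimality.* For all sufficiently large $K$,
$$\ell+\frac{\sqrt \ell}{2000}\le\rho_\infty(J)\le \ell+\sqrt{2\ell}+O(\log \ell).$$

**Remark 1.** At $q=1$, part (a) recovers the lossless A-optimal rule of RPLD. At $q=2$ and $q=1/2$ it guarantees efficiency $8/9$, whatever the numbers of factors and blocks.

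**Remark 2.** RPLD prove that balance is D-optimal under within-block or between-block homoscedasticity. Part (b) justifies balance with neither condition, in the worst-case sense. It parallels the lower bound of linear order for online Nash welfare (Banerjee et al., 2022), but gives the exact value.

The tables that force the ratio in part (b) are extremely heteroscedastic. The next result shows that they have to be.

**Corollary 1.** Suppose $S^2_{h,j}\le\kappa S^2_{h,k}$ for all $h,j,k$, where $\kappa\ge e$. The rule for part (a) with $q=1/\log\kappa$ satisfies $\Phi_0(p)\le(e\log\kappa)\,\Phi_0^*(a)$.

### 3.2. Computation of the rules

Our rules share one step, shown in Figure 1. Each arm has a state $z_j$, initially zero, and a weight function $f_j$ that is positive and continuous on $(0,\infty)$. Define

$$F_j(z)=\int_0^zf_j,\qquad Q_j(z)=\int_0^zf_j^2.$$

We require that $Q_j$ be finite and that $F_j(z)\to\infty$ as $z\to\infty$.

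> **Figure 1. Allocation of block $h$**
>
> 1. For $u>0$, let $\Delta_j(u)=F_j^{-1}\{F_j(z_j)+uc_{h,j}\}-z_j$.
> 2. Find $u_h$ such that $\sum_ja_{h,j}/\Delta_j(u_h)=1$.
> 3. Set $p_{h,j}=a_{h,j}/\Delta_j(u_h)$, and add $\Delta_j(u_h)$ to $z_j$.

The sum in step 2 decreases continuously and strictly from $\infty$ to $0$, so bisection finds its unique root. Step 3 adds $a_{h,j}/p_{h,j}$ to $z_j$, so the state is the variance accumulated by arm $j$.

The *power rule*, used for part (a), takes $f_j(z)=z^{(q-1)/2}$. For $q=1$ it is Neyman allocation.

The *discounted rule*, used for part (c), rescales the state as the experiment grows. Let $\lambda_h$ be the value of $\Phi^*_\infty$ for the first $h$ blocks. It is the squared largest singular value of the first $h$ rows of $(c_{h,j})$ (Lemma 1). Fix $b\ge4$ and put

$$\theta=\frac{2(2b-3)}{2b-1},\qquad f_j(z)=e^{\theta z}.$$

When block $h\ge2$ arrives, first lower each $z_j$ so that $F_j(z_j)$ is multiplied by $(\lambda_{h-1}/\lambda_h)^b$. Then, for every $h\geq 1$, apply Figure 1 to the rescaled row $a_{h,\cdot}/\lambda_h$.

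**Remark 3.** For integer allocations with $M_h>2J$, give arm $j$ at least $2+\lfloor(M_h-2J)p_{h,j}\rfloor$ units. This multiplies each guarantee by at most $\max_hM_h/(M_h-2J)$. If the variances are guessed to within a factor $t$ in either direction, the upper bounds in Theorem 1 are multiplied by at most $t^2$.

## 4. Optimal allocation driven by precision targets

Experimenters often begin with a target precision for each arm. Call $(\Lambda_1,\dots,\Lambda_J)$ *attainable* if some allocation, chosen with knowledge of the whole table, has $V_j\le\Lambda_j$ for all $j$. Choose priorities $\pi_j>0$ that sum to one, and let $\ell_j=\frac14\log(1/\pi_j)$. The *target rule* is Figure 1 with

$$f_j(z)=2\sqrt{\pi_j/\Lambda_j}\,\exp\Big[2\min\big\{(z/\Lambda_j-\tfrac12)_+,\ \ell_j\big\}\Big].$$

The weight of an arm is constant until the arm has used half of its target. It then grows exponentially up to a cap.

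Let $\rho_\infty^{\rm tar}(J)$ be the infimum of those $R$ for which some sequential rule, when told a number $\Lambda\ge\Phi_\infty^*(a)$, always achieves $\Phi_\infty(p)\le R\Lambda$. Define

$$\mu_n=\sum_{s=1}^n(\sqrt s-\sqrt{s-1})^2 .$$

**Theorem 2.** Let $K\geq1$.

(a) If the targets are attainable, the target rule gives
$$V_j\le\Big(1+\frac14\log\frac1{\pi_j}\Big)\Lambda_j\qquad\text{for all }j.$$

(b) For a common target,
$$\mu_J\le\rho_\infty^{\rm tar}(J)\le1+\ell<\mu_J+0.003 .$$

**Remark 4.** In online optimization, knowledge of the optimal value is usually removed by guessing and doubling, at the cost of a constant factor (see, e.g., Kesselheim et al., 2026). Theorems 1(c) and 2(b) show what this knowledge is worth here. It leaves the leading constant unchanged and saves an additive term of exact order $\sqrt K$.

## 5. Optimal allocation for blocks designed in isolation

Sites that run in parallel may share no information. Call a rule *local* if it applies the same function to each row of $a$. Let $\rho_\infty^{\rm loc}(J)$ be the infimum of the E-ratio over local rules.

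**Theorem 3.** For every integer $s$ with $2\le s\le J$,
$$\frac{s(J-1)}{J-1+(s-1)^2}\le\rho_\infty^{\rm loc}(J)\le\frac{1+\sqrt J}2 .$$
Neyman allocation within each block achieves the upper bound. For even $K$ the bounds coincide at $s=\sqrt J$, so Neyman allocation is an optimal local rule for the E-criterion.

**Remark 5.** The E-optimal allocation of a single block is $p_{h,j}\propto S^2_{h,j}$ (RPLD, Theorem 1). Used in every block, it gives $V_j=\sum_{h,k}a_{h,k}\le J\,\Phi_\infty^*(a)$. Tables near the identity matrix show that its ratio is exactly $J$. In the worst case it is thus far inferior to Neyman allocation, even under the E-criterion.

## 6. Application in a real experiment

Table 2 compares the E-guarantees. The audit experiment has $K=3$. With an attainable common target, the target rule with equal priorities exceeds that target by at most 52%. No sequential rule can guarantee an excess below 51.7%.

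**Table 2.** Worst-case inflation of the E-criterion

| $K$ | $p_{h,j}\propto S_{h,j}^2$ | Neyman, upper bound | Target rule, $1+\ell$ | Lower bound for all rules, $\mu_J$ |
|---|---|---|---|---|
| 2 | 4 | 1.5 | 1.3466 | 1.3444 |
| 3 | 8 | 1.915 | 1.5199 | 1.5176 |
| 4 | 16 | 2.5 | 1.6931 | 1.6908 |
| 6 | 64 | 4.5 | 2.0397 | 2.0374 |
| 10 | 1024 | 16.5 | 2.7329 | 2.7305 |

Losses on a particular table can be much smaller. Treating the rows of Table 1 as true block variances gives $\Phi_\infty^*\approx96\times3.377$. Relative to this value, Neyman allocation has criterion about $1.13$, and the target rule with $\Lambda=\Phi_\infty^*$ has about $1.06$. Because the two rows are nearly proportional, the rule of Remark 5 does best here, at about $1.01$. The advantage of the target rule is its protection against later blocks that differ sharply from earlier ones.

## 7. Discussion

The three classical criteria respond very differently to sequential recruitment. A-optimality loses nothing, E-optimality loses a factor linear in $K$, and D-optimality can lose the full factor $2^K$. Under E-optimality, keeping a record of earlier blocks reduces the loss from order $2^{K/2}$ to order $K$.

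Three quantities remain undetermined: the constant of the $\sqrt\ell$ term in Theorem 1(c), the value of $\rho_q(J)$ at fixed $K$ for $q\notin\{0,1\}$, and the position of $\rho^{\rm tar}_\infty(J)$ within its interval of length $0.003$.

Like RPLD, we use the identifiable part of the covariance matrix and take the variances as inputs. Estimating the variances of each arriving block from a pilot within that block would combine this problem with adaptive Neyman allocation.

---

# Supplementary Material

## A. Proof of results

Lemmas 1 and 2 serve the upper bounds, and Lemmas 3 and 4 serve the lower bounds. The last assertion of Lemma 1 is a Perron–Frobenius reduction of the kind used in survey sampling by Niemiro and Wesołowski (2001).

**Lemma 1.** For every allocation $p'$ and every $u\in\mathbb R^H$,
$$\sum_j\frac{(\sum_hu_hc_{h,j})^2}{V_j(p')}\le\sum_hu_h^2 .$$
Moreover, $\Phi_\infty^*(a)$ is attained and equals $\sigma^2$, where $\sigma$ is the largest singular value of $C=(c_{h,j})$.

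*Proof.* Cauchy–Schwarz gives $(\sum_hu_hc_{h,j})^2\le V_j(p')\sum_hu_h^2p'_{h,j}$. Dividing by $V_j(p')$ and summing over $j$ proves the inequality. It implies $\sigma^2\le\Phi_\infty(p')$. By Perron–Frobenius there are positive vectors with $Cw=\sigma u$ and $C^{\rm T}u=\sigma w$. The allocation $p'_{h,j}=c_{h,j}w_j/(\sigma u_h)$ has $V_j=\sigma^2$ for all $j$. ∎

**Lemma 2.** A step of Figure 1 increases $F_j(z_j)$ by $u_hc_{h,j}$, and increases $\sum_jQ_j(z_j)$ by at least $u_h^2$. Consequently, without discounting, the final variances $V_j$ satisfy
$$\sum_j\frac{F_j(V_j)^2}{V_j(p')}\le\sum_jQ_j(V_j)\qquad\text{for every allocation }p'. \tag{1}$$

*Proof.* The first claim is the definition of $\Delta_j$. By step 2 and Cauchy–Schwarz,
$$u_h^2=\sum_j\frac{(u_hc_{h,j})^2}{\Delta_j}=\sum_j\frac1{\Delta_j}\Big(\int_{z_j}^{z_j+\Delta_j}f_j\Big)^2\le\sum_j\int_{z_j}^{z_j+\Delta_j}f_j^2 .$$
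Summing over blocks gives $F_j(V_j)=\sum_hu_hc_{h,j}$ and $\sum_hu_h^2\le\sum_jQ_j(V_j)$. Now apply Lemma 1. ∎

In the lower bounds it is convenient to allow zeros in tables and allocations, with $0/0=0$ and $x/0=\infty$ for $x>0$. The next lemma justifies this.

**Lemma 3.** Let $0<q\le\infty$, and suppose a sequential rule has ratio at most $R$. Every nonnegative table $a$ has an allocation $\bar p$ such that:

(i) $\bar p_{h,j}=\bar p_{h,k}$ whenever columns $j$ and $k$ of $a$ agree in rows $1,\dots,h$;

(ii) for each $T\le H$, on the first $T$ blocks, $\Phi_q(\bar p)\le R\,\Phi_q(p')$ for every allocation $p'$ of those blocks.

For a rule that is told a target, the same holds with $q=\infty$ and $T=H$.

*Proof.* Add $\eta>0$ to every entry of $a$. Run the rule on all $J!$ column permutations of this table, undo the permutations, and average the allocations to obtain $p^\eta$. If a target is required, supply $\Phi^*_\infty(a+\eta)$, which is the same for all permutations.

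Exchanging two columns that agree through row $h$ does not change what the rule has seen at block $h$. Hence $p^\eta$ satisfies (i).

Each $V_j$ is a sum of log-convex functions of $p$, so it is log-convex. Thus $\sum_jV_j^q$ and $\max_jV_j$ are convex. On the first $T$ blocks, the criterion of $p^\eta$ for the table $a+\eta$, and hence for $a$, is therefore at most $R\,\Phi_q^*(a+\eta)$.

The allocation $(1-\sqrt\eta)p'+\sqrt\eta/J$ has variances at most $V_j(p')/(1-\sqrt\eta)+HJ\sqrt\eta$ on $a+\eta$. So any limit point $\bar p$ of $p^\eta$ as $\eta\to0$ satisfies (i) and (ii). ∎

The *staircase* on $n$ arms with heights $m_1,\dots,m_n$ has blocks labelled $s=n,n-1,\dots,1$ in order of arrival. Block $s$ has entry $m_s$ in columns $1,\dots,s$ and zero elsewhere. Property (i) forces $\bar p_{s,j}\le1/s$ for $j\le s$, so
$$V_j(\bar p)\ge\sum_{s=j}^nsm_s. \tag{2}$$

**Lemma 4.** Let $v_s=\sqrt s-\sqrt{s-1}$ for $s\le n$, let $v_{n+1}=0$, and put $m_s=(v_s-v_{s+1})/\sqrt s>0$. Then $\sum_ssm_s=\mu_n$. On this staircase, the allocation $p'_{s,j}=v_j/\sqrt s$ for $j\le s$ has $V_j=1$ for all $j$. Also,
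$$0\le1+\tfrac14\log n-\mu_n<0.003 .$$

*Proof.* The first claim is summation by parts, and the second is a telescoping sum.

For $s\ge2$, the identity $1/v_s=\sqrt s+\sqrt{s-1}$ gives $\frac14\log\frac s{s-1}=\operatorname{artanh}(v_s^2)$. The difference to be bounded is therefore $\sum_{s=2}^n\{\operatorname{artanh}(v_s^2)-v_s^2\}$. Use $0\le\operatorname{artanh}x-x\le x^3/\{3(1-x^2)\}$. The term $s=2$ is below $0.0018$. For $s\ge3$ we have $v_s^2\le1/\{4(s-1)\}$, so the other terms sum to at most $\frac1{189}\sum_{i\ge2}i^{-3}<0.0011$. ∎

### Proof of Theorem 1

**Part (a), upper bound.** Write $R=(q+1)^2/(4q)$ and $V'_j=V_j(p')$. The power rule has $F_j(z)=2z^{(q+1)/2}/(q+1)$ and $Q_j(z)=z^q/q$, so (1) reads
$$\sum_j\frac{V_j^{q+1}}{V_j'}\le R\sum_jV_j^q. \tag{3}$$
By Hölder's inequality,
$$\sum_jV_j^q\le\Big(\sum_j\frac{V_j^{q+1}}{V'_j}\Big)^{q/(q+1)}\Big(\sum_j(V_j')^q\Big)^{1/(q+1)}.$$
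Substituting (3) gives $\sum_jV_j^q\le R^q\sum_j(V'_j)^q$.

**Part (a), lower bound.** Take the staircase on $J$ arms with $m_s=s^{-2-1/q}$. By (2), $V_j(\bar p)\ge q(j^{-1/q}-J^{-1/q})$. Summing over $j\le J/\log J$ gives
$$\sum_jV_j(\bar p)^q\ge(1-o(1))\,q^q\log J.$$
Let $\alpha=(q+1)/(2q)$ and $p'_{s,j}=\{j^\alpha-(j-1)^\alpha\}/s^\alpha$ for $j\le s$. Then
$$V_j(p')\le\frac{\sum_{s\ge j}s^{-1-\alpha}}{j^\alpha-(j-1)^\alpha}=\{1+O(1/j)\}\,\alpha^{-2}j^{-1/q},$$
so $\sum_jV_j(p')^q\le\alpha^{-2q}\log J+O(1)$. Lemma 3 yields $\liminf_K\rho_q(J)\ge q\alpha^2=(q+1)^2/(4q)$. ∎

**Part (b).** Balanced allocation has $V_j=J\sum_ha_{h,j}\le JV_j(p')$ for every $p'$, so its ratio is at most $J$.

For the lower bound, we let the variances of the arms grow at widely separated rates. Fix $\delta\in(0,1)$ and $n_0=0$. For $j=1,\dots,J$, choose $\gamma_j\in(0,1)$ with $\gamma_j^{n_{j-1}}\ge1-\delta/2$, and then an integer $n_j>n_{j-1}$ with $\gamma_j^{n_j}\le\delta/2$. The geometric distribution $w_j(k)=(1-\gamma_j)\gamma_j^k$, $k\geq0$, puts mass at least $1-\delta$ on $[n_{j-1},n_j)$.

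Let $n=n_J$ and $a_{h,j}=(1-\gamma_j)\gamma_j^{-h}$. If the experiment stops after $T\ge n$ blocks, then
$$\gamma_j^TV_j=W_j(T):=\sum_{k=0}^{T-1}\frac{w_j(k)}{p_{T-k,j}} .$$
The factors $\gamma_j^T$ cancel in a ratio of D-criteria.

A designer who knows $T$ can give every arm a share $\sqrt\delta/J$ of every block, and give the rest of block $T-k$ to arm $j$ when $k\in[n_{j-1},n_j)$. Any remaining shares are assigned arbitrarily. This achieves
$$W_j(T)\le(1-\sqrt\delta)^{-1}+J\sqrt\delta\qquad\text{for all }j. \tag{4}$$

The allocation $p$ of a sequential rule does not depend on $T$. Let $\tilde w_j$ be $w_j$ conditioned on $k<n$. By Jensen's inequality,
$$\log W_j(T)\ge\log(1-\delta)+\sum_{k<n}\tilde w_j(k)\log\frac1{p_{T-k,j}} .$$
Sum over $j$ and over $T=n,\dots,H$. All the terms $\log(1/p_{h,j})$ are nonnegative, and those with $n\le h\le H-n+1$ receive total weight one. Also $\sum_j\log(1/p_{h,j})\ge J\log J$ for each $h$. Hence, for some $T$,
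$$\prod_jW_j(T)^{1/J}\ge(1-\delta)\,J^{(H-2n+2)/(H-n+1)} .$$
Compare with (4), let $H\to\infty$, and then let $\delta\to0$. ∎

**Part (c), upper bound.** For the discounted rule, write $y_j=F_j(z_j)=(e^{\theta z_j}-1)/\theta$. Then $Q_j(z_j)=y_j+\theta y_j^2/2$.

*Step 1: the state controls the variance.* We claim that after block $h$,
$$V_j\le\lambda_h(z_j+b/\theta). \tag{5}$$
This holds after the first block. Let $\tau=\log(\lambda_h/\lambda_{h-1})\ge0$. Discounting replaces $z_j$ by a nonnegative $z_j'\ge z_j-b\tau/\theta$, and so
$$z_j+b/\theta\le z'_j+(1+\tau)b/\theta\le e^\tau(z_j'+b/\theta).$$
The right side of (5) therefore does not decrease when the scale changes. Allocating the block then adds $a_{h,j}/p_{h,j}$ to both sides, which proves the claim.

*Step 2: the state stays small.* Put $t_h=\log\lambda_h$. For real $t$, define the vector
$$y(t)=\sum_{h:\,t_h\le t}e^{-b(t-t_h)}\,\frac{u_h}{\sqrt{\lambda_h}}\,c_{h,\cdot}\,.$$
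By Lemma 2, its jumps are the changes in $y$ made by the allocation steps. Its decay between jumps is the discounting. Let
$$I=\int_{\mathbb R} e^t\|y(t)\|_2^2\,dt,\qquad I'=\int_{\mathbb R} e^t\|y(t)\|_1\,dt .$$

The rows of $C$ with $t_h\le t$ form a matrix of squared operator norm at most $e^t$. Hence
$$\|y(t)\|_2^2\le\sum_{h:\,t_h\le t}e^{-(2b-1)(t-t_h)}u_h^2,$$
and integration gives $(2b-2)I\le\sum_h\lambda_hu_h^2$.

The function $e^t\|y(t)\|_2^2$ vanishes at $\pm\infty$ and decays at rate $2b-1$ between jumps, so its jumps sum to $(2b-1)I$. Likewise, the jumps of $e^t\|y(t)\|_1$ sum to $(b-1)I'$. By Lemma 2, $u_h^2$ is at most the increase of $\|y\|_1+\theta\|y\|_2^2/2$ in step $h$. Therefore
$$(2b-2)I\le(b-1)I'+\tfrac\theta2(2b-1)I=(b-1)I'+(2b-3)I,$$
that is, $I\le(b-1)I'$.

Split $I=I_-+I_+$ at $t_H$, so that $I_+=\lambda_H\|y(t_H)\|_2^2/(2b-1)$. By Cauchy–Schwarz, the part of $I'$ below $t_H$ is at most $\sqrt{J\lambda_HI_-}$. The part above is
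$$\frac{\lambda_H\|y(t_H)\|_1}{b-1}\le\frac{\sqrt{2b-1}}{b-1}\sqrt{J\lambda_HI_+}\le\sqrt{J\lambda_HI_+},$$
because $b\ge4$. Thus $I'\le\sqrt{2J\lambda_HI}$. It follows that $I\le2b^2J\lambda_H$, and so $\|y(t_H)\|_2^2\le4b^3J$.

*Step 3: conclusion.* The final state satisfies $e^{\theta z_j}=1+\theta y_j\le5b^{3/2}\sqrt J$. By (5),
$$\frac{\Phi_\infty(p)}{\Phi_\infty^*(a)}\le\frac{2b-1}{2b-3}\Big\{\ell+\frac b2+\frac12\log(5b^{3/2})\Big\}.$$
Taking $b=\max(4,\sqrt{2\ell})$ proves the upper bound.

**Part (c), lower bound.** We run a sequence of staircases on slowly increasing scales. During each one, a small amount of variance is placed on a pool of arms from which the later staircases are drawn. Since the experiment may stop after any staircase, a good rule can spare few units for the pool, and the pool accumulates variance.

*Step 1: the table.* Let $K$ be large, and set
$$n=\lfloor\sqrt\ell/30\rfloor,\qquad g=\frac n{9\ell},\qquad\gamma=1-50g,\qquad J_0=2^{K-n-\lceil\sqrt n\,\rceil}.$$
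Then $g$ is of exact order $1/n$, and $\gamma^n\ge1-50gn>0.99$. Choose sets of arms
$$\{1,\dots,J\}=P_0\supset P_1\supset\dots\supset P_n,\qquad|P_r|=J/2^r,$$
and ordered sets $B_r\subset P_{r-1}\setminus P_r$ of size $J_0$. Let $m_s$ be the heights in Lemma 4 for $J_0$ arms. Put $\mu=\mu_{J_0}$ and $\omega_s=sm_s/\mu$, so that $\sum_s\omega_s=1$.

The table has rounds $r=1,\dots,n$, each with blocks $s=J_0,\dots,1$. Block $(r,s)$ has entry $\gamma^{-r}m_s$ on the first $s$ arms of $B_r$, entry $\gamma^{-r}g\omega_s/|P_r|$ on each arm of $P_r$, and zero elsewhere.

*Step 2: for each $r$, the first $r$ rounds have an allocation with $\Phi_\infty\le(1+1.21g)\gamma^{-r}$.* Divide every block of round $k\le r$ as follows.

- For $i=k,\dots,r$, spread a share $\xi_{k,i}$ evenly over $P_i$. Here $\xi_{k,i}=12g(3/4)^{i-k}$ if $k<r$, and $\xi_{r,r}=1.2g$.
- If $k<r$, spread a share $g^2$ evenly over $B_{k+1}\cup\dots\cup B_r$.
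- Divide the remainder within $B_k$ in the proportions of Lemma 4.

The remainder is at least $1-48g-g^2\ge\gamma$ if $k<r$, and equals $1-1.2g$ if $k=r$.

Consider an arm of $B_i$ with $i\le r$. Round $i$ contributes at most $\gamma^{-i-1}\le\gamma^{-r}$ to its variance if $i<r$, and $\gamma^{-r}/(1-1.2g)$ if $i=r$. Later rounds contribute nothing. Earlier rounds contribute at most
$$\sum_{k<i}\frac{\gamma^{-k}g}{|P_k|}\cdot\frac{nJ_0}{g^2}\le\gamma^{-r}\,\frac{n^22^{-\sqrt n}}g=\gamma^{-r}\,o(g).$$

For any other arm, let $i\le r$ be the largest index such that the arm lies in $P_i$. Its variance is at most $\gamma^{-r}\sum_{k=1}^ig2^{k-i}/\xi_{k,i}$. If $i<r$, the sum is at most $\frac1{12}\sum_{t\ge0}(2/3)^t=\frac14$. If $i=r$, it is at most $\frac56+\frac1{12}\sum_{t\ge1}(2/3)^t=1$. This proves the claim for large $K$.

*Step 3: the variance under a sequential rule.* Suppose a rule has finite ratio $R$, and take $\bar p$ from Lemma 3. Put
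$$d=R(1+1.21g)-\mu.$$
By Step 2, every variance under $\bar p$ after round $r$ is at most $\gamma^{-r}(\mu+d)$.

Let $x_{r,s}$ be the total share of $P_r$ in block $(r,s)$, and let $x_r=\sum_s\omega_sx_{r,s}$. These shares are positive because the variances are finite. By property (i), the arms of $P_r$ have equal shares in this block, and so do the first $s$ arms of $B_r$. Round $r$ therefore contributes
$$\gamma^{-r}g\sum_s\frac{\omega_s}{x_{r,s}}\ge\frac{\gamma^{-r}g}{x_r}$$
to each arm of $P_r$, and at least
$$\gamma^{-r}\mu\sum_s\frac{\omega_s}{1-x_{r,s}}\ge\gamma^{-r}\mu(1+x_r)$$
to the first arm of $B_r$. The second bound gives $0<x_r\le d/\mu$ for every $r$.

The first arm of $B_n$ lies in $P_1,\dots,P_{n-1}$. Adding its contributions over all rounds gives
$$d\ge\sum_{r<n}\frac{\gamma^{n-r}g}{x_r}\ge\frac{0.99(n-1)g\mu}{d}.$$
By Lemma 4, $\mu\ge\frac14\log J_0\ge\ell-0.174n$ for large $K$. Hence $d^2\ge(0.11-o(1))n^2$, and $d\ge0.33n$ for large $K$. Since $1.21g\ell<0.135n$,
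$$R=\frac{\mu+d}{1+1.21g}\ge(\ell+0.156n)(1-1.21g)\ge\ell+0.02n\ge\ell+\frac{\sqrt\ell}{2000}$$
for large $K$. ∎

### Proof of Corollary 1

Since $F_j(V_j)=\sum_hu_hc_{h,j}$ and $c_{h,j}\le\sqrt\kappa\,c_{h,k}$, we have $V_j^{q+1}\le\kappa V_k^{q+1}$. The numbers $V_j^q$ therefore differ by a factor of at most $\kappa^{q/(q+1)}\le e$. By (3),
$$\frac1J\sum_j\frac{V_j}{V_j'}\le e\,\frac{(q+1)^2}{4q}=e\,\frac{(1+\log\kappa)^2}{4\log\kappa}\le e\log\kappa .$$
The geometric mean of the ratios $V_j/V'_j$ is at most their arithmetic mean. ∎

### Proof of Theorem 2

**Part (a).** Let $\psi_j(x)=F_j(\Lambda_jx)^2/\Lambda_j-Q_j(\Lambda_jx)$. Attainability and (1) give
$$\sum_j\psi_j(V_j/\Lambda_j)\le0 .$$
Direct integration gives the following values.

| Range of $x$ | $F_j(\Lambda_jx)/\sqrt{\Lambda_j}$ | $Q_j(\Lambda_jx)$ | $\psi_j(x)$ |
|---|---|---|---|
| $0\le x\le\frac12$ | $2\sqrt{\pi_j}\,x$ | $4\pi_jx$ | $-\pi_j+\pi_j(1-2x)^2$ |
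| $\frac12\le x\le\frac12+\ell_j$ | $\sqrt{\pi_j}\,e^{2x-1}$ | $\pi_j+\pi_je^{4x-2}$ | $-\pi_j$ |
| $x=\frac12+\ell_j+t,\ t\ge0$ | $1+2t$ | $\pi_j+1+4t$ | $-\pi_j+4t^2$ |

In every range, $\psi_j(x)\ge-\pi_j+4(x-\frac12-\ell_j)_+^2$. Since $\sum_j\pi_j=1$,
$$4\sum_j\big(V_j/\Lambda_j-\tfrac12-\ell_j\big)_+^2\le1 .$$
Hence $V_j/\Lambda_j\le1+\ell_j$ for each $j$. ∎

**Part (b).** Part (a) with $\pi_j=1/J$ gives $\rho^{\rm tar}_\infty(J)\le1+\ell$. On the staircase of Lemma 4 with $n=J$, one allocation has $\Phi_\infty=1$, whereas (2) gives $V_1(\bar p)\ge\mu_J$. Lemma 3 then gives $\rho_\infty^{\rm tar}(J)\ge\mu_J$. The last inequality is in Lemma 4. ∎

### Proof of Theorem 3

For Neyman allocation, apply (3) with $q=1$ and an E-optimal $p'$. With $x_j=V_j/\Phi_\infty^*(a)$, it gives $\sum_jx_j^2\le\sum_jx_j$. Equivalently $\sum_j(x_j-\frac12)^2\le J/4$, so $x_j\le(1+\sqrt J)/2$.

For the lower bound, fix a local rule and $\eta>0$. For each set $A$ of $s$ arms, let $p(A)$ be the rule's allocation of the row equal to $1$ on $A$ and $\eta$ elsewhere. Then $\sum_{j\in A}1/p_j(A)\ge s^2$. Each arm belongs to $n=\binom{J-1}{s-1}$ such sets, so by averaging, some arm $j$ has
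$$\sum_{A\ni j}\frac1{p_j(A)}\ge ns .$$
Present these $n$ rows as the table. The rule then has $\Phi_\infty\ge ns$.

Let $\beta=(s-1)^2/(J-1)$. In row $A$, give arm $j$ the share $1/(1+\beta)$, and divide the rest equally among the other arms of $A$. Every other arm lies in $n(s-1)/(J-1)$ of the sets, so at $\eta=0$ all variances equal $n(1+\beta)$. As in the proof of Lemma 3, it follows that $\limsup_{\eta\to0}\Phi^*_\infty\le n(1+\beta)$. The ratio of the rule is therefore at least $s/(1+\beta)$, which is the stated bound. At $s=\sqrt J$ it equals $(1+\sqrt J)/2$. ∎
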